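\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,xspace}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\sift}{\textnormal{\textsc{sift}}\xspace}
\newcommand{\siftp}{\textnormal{\textsc{sift+}}\xspace}
\newcommand{\synth}{\textnormal{\textsc{synth}}\xspace}
\newcommand{\synthp}{\textnormal{\textsc{synth+}}\xspace}
\newcommand{\strips}{\textnormal{\textsc{strips}}\xspace}
\newcommand{\stripsp}{\textnormal{\textsc{strips+}}\xspace}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Del}{\mathit{Del}}
\newcommand{\dmax}{d_{\mathit{max}}}
\newcommand{\n}[1]{\mathit{#1}}

\title{A Simple Completeness Proof for Learning Lifted Action Models\\
from Partially Observable Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

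\begin{document}
\maketitle

\begin{abstract}
The recent \synthp algorithm of G\"osgens, Jansen, and Geffner learns lifted
action models from traces that omit some action arguments and some predicates.
Its completeness theorem covers well-formed, strongly connected domains with an
acyclic dependency graph. The published argument is a sketch that reasons about
extending traces and builds on the correctness of two earlier algorithms. We
give a short, self-contained proof. The algorithm is run on all instances at
once, where nothing spurious can be learned, and a finite training set is then
read off the tests that failed in this run. The sketch treats two conditions as
automatic: that the hidden atoms used in queries are revealed by actions, and
that the search for queries is bounded. We state both as premises, and show by
examples that the theorem is false if either one is dropped.
\end{abstract}

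\section{Introduction}

Two recent algorithms learn lifted action models from incomplete traces. \sift
sees all action arguments and invents the predicates \citep{sift}, while \synth
sees all predicates and recovers missing arguments \citep{synth}.
\citet{source}, from now on GJG, alternate the two in the algorithm \synthp.
Their main result, Theorem~8, says that \synthp learns a domain equivalent to the
hidden one from suitable finite data, provided that the hidden domain is
well-formed and strongly connected, and that its dependency graph is acyclic with
rank at most the iteration bound $\dmax$.

The only argument for this theorem that we know is the sketch given by GJG, and
completing it as written involves three tasks. The traces must be extended until
the values of the invented atoms are known. They must also refute the wrong
features and queries, although the candidates in one round depend on what the
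traces allowed in earlier rounds. Finally, equivalence must be derived. The
sketch leaves this to the theory of \sift and \synth, which covers neither mutex
features nor queries over invented predicates.

In this work, we avoid the first two tasks by choosing the traces last. We
analyze a single run, whose input is the collection of all state graphs, and keep
one graph for each test that fails in it. The third task then becomes a direct
comparison of preconditions. The proof has one lemma, which treats plain and
mutex features together, and three short steps. It uses no earlier result.

A correction to the statement is needed. The sketch asserts that every atom that
may satisfy a query is added or deleted on some path, and it relies on the
candidate queries forming a finite set that does not grow with the data. Neither
fact follows from the printed hypotheses, and without either one the theorem is
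false (Section~\ref{sec:examples}). We prove the theorem with these two premises
made explicit. It holds for every choice of observed predicates and for infinite
families of instances.

We start with an example and related work. We then fix the setting and the
algorithm, prove the theorem, and close with the two counterexamples.

\section{Preview}

Take the Blocksworld encoding of GJG, with actions $\n{pick}(x)$, $\n{drop}()$,
$\n{stack}(x)$, and $\n{unstack}(x)$, and with nothing observed about the states.
The block $z^s$ being stacked is identified by the precondition
$\n{holding}(z^s)$, and the block $z^u$ uncovered by unstacking is identified by
$\n{on}(x,z^u)$. The longest chain of dependencies is
\[
\n{clear}\to z^u\to \n{on}\to z^s\to \n{holding}\,.
\]
Imagine giving the learner the state graphs for all numbers of blocks. It finds
the members of this chain from right to left, because the hidden domain itself
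shows that each of them passes its test. It finds other predicates and arguments
too. We never need to know which, since whatever passes a test on this input is
correct in every instance.

The input is infinite, but the learner asks only finitely many questions, and
each asks whether something holds in all the graphs. A positive answer survives
the removal of graphs, and a negative answer survives as long as one
counterexample is kept. Hence finitely many graphs produce the same output.

\section{Related Work}

\noindent\textbf{Learning lifted models.}
The algorithm, mutex features, dependency graphs, and the induction on rank are
due to GJG. Features come from \sift, which follows the \textsc{locm} system
\citep{locm}, and stratified queries come from \synth. Refuting finitely many
wrong candidates with finitely many traces is the idea behind Theorem~20 of
\citet{sift} and Theorem~2 of \citet{synth}, and it appears in the sketch of GJG.
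We apply it to the tests of one fixed run. Taking as preconditions all literals
that hold whenever an action is executed is standard \citep{sam}.

\medskip
\noindent\textbf{Inductive inference and net synthesis.}
Finite data that fix the output of a learner are known as locking sequences
\citep{blum} and characteristic samples \citep{gold}. Building a model from all
the predicates consistent with a complete state graph parallels the saturated net
in the theory of regions \citep{regions,petri}.

\section{Background}

We fix the notation for domains, traces, and equivalence.

\subsection{\stripsp}

A domain $\Dom$ has finitely many predicates, each \emph{observed} or
\emph{hidden}, and finitely many action schemas. It comes with a possibly
infinite family of instances, each with a finite set of objects and an initial
state. The \emph{state graph} $G(I)$ of an instance $I$ has the reachable states
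as nodes, and an \emph{$a$-edge} $e=(s,a(o),s')$ whenever the ground action
$a(o)$ leads from $s$ to $s'$.

A schema $a(x)$ has explicit variables $x$ and implicit variables
$z_1,\dots,z_n$. Its effects add and delete atoms over these variables. Its
precondition is a conjunction of literals, which may also contain variables $y$
that occur only once. Such a variable is quantified inside its literal, and we
call the literal \emph{quantified}. The precondition is \emph{stratified}: it has
the form
\[
Q_1\land\dots\land Q_n\land R\,,
\]
where the \emph{subquery} $Q_i$ has free variables among $x,z_1,\dots,z_i$.
Whenever $a(o)$ is applicable, $Q_i$ has exactly one solution for $z_i$, given
$x=o$ and the values of $z_1,\dots,z_{i-1}$. The remainder $R$ is unrestricted.
Thus every tuple $t$ of explicit and implicit variables has a value $t(e)$ on
each $a$-edge $e$.

The domain is \emph{well-formed} if on every edge the added atoms are false in
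$s$ and the deleted atoms are true in $s$. It is \emph{strongly connected} if
every $G(I)$ is. Schemas that label no edge in any instance are ignored.

\subsection{Traces and Equivalence}

A trace lists the ground actions and the observed atoms along a path. An
\emph{extended} trace may also tell which of its states are equal. A strongly
connected $G(I)$ is the graph of one extended trace, namely a closed walk through
all its edges. We need only traces of this kind. So a \emph{sample} is a
collection of state graphs that shows the objects, the edge labels $a(o)$, and
the observed atoms.

For GJG, equivalence means accepting and rejecting the same action traces, with
static facts regarded as part of the instance. As the grounding of a \stripsp
action depends on the state, we make the states explicit.

\begin{definition}[Equivalence]\label{def:equiv}
A learned domain is \emph{equivalent} to $\Dom$ if, for every instance $I$, the
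states $s$ of $G(I)$ can be mapped to states $\hat s$ of the learned domain, with
the same objects and observed atoms, so that $a(o)$ is applicable in $s$ iff it
is applicable in $\hat s$, and the successor of $\hat s$ is then the image of the
successor of $s$.
\end{definition}

The same action sequences are then executable from $s$ and $\hat s$, with the
same observations. We return to the negative traces of GJG's Definition~1 after
the proof.

\section{\synthp: Features, Queries, and Rounds}

For each action $a$ in the sample, \synthp maintains a list of \emph{arguments},
each with a value on every $a$-edge. Initially these are the explicit variables.

\subsection{Features}

A \emph{pattern} $a[t]$ consists of an action $a$ and a tuple $t$ of its
arguments. A \emph{feature} $f$ of arity $k$ has a set of add patterns of length
$k$ and a set of delete patterns. The latter have length $k$ if $f$ is
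\emph{plain}, and length $k-1$ if $f$ is a \emph{mutex}
feature.\footnote{GJG do not say which division into add and delete patterns is
kept when several are consistent. Here all are kept. Arities run from $0$ to any
bound that admits the hidden effects. The bound of GJG, the largest number of
arguments of an action, does so unless an effect repeats an argument.}
For an $a$-edge $e$, let $\Add(e)$ be the set of tuples $t(e)$ for the add
patterns $a[t]$. Let $\Del(e)$ be the set of $k$-tuples of objects that
\emph{begin with} $t(e)$ for some delete pattern $a[t]$.

\begin{definition}[Consistency]
An \emph{interpretation} of $f$ on $G(I)$ assigns a set $F(s)$ of $k$-tuples to
each state, so that on every edge $e=(s,a(o),s')$,
\begin{equation}\label{eq:update}
F(s')=(F(s)\setminus\Del(e))\cup\Add(e)\,,
\end{equation}
$F(s)$ is disjoint from $\Add(e)$, and $F(s)$ has a tuple beginning with $t(e)$
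for each delete pattern $a[t]$. For a mutex feature, no two tuples in any $F(s)$
may share their first $k-1$ entries. The feature is \emph{consistent} if it has
an interpretation on every graph of the sample.
\end{definition}

A tuple $c$ is \emph{affected} if it lies in $\Add(e)\cup\Del(e)$ for some edge
$e$ of $G(I)$. A consistent feature is used as a predicate: $f(c)$ is true in $s$
iff $c$ is affected and $c\in F(s)$. So the unaffected atoms, to which GJG assign
no value, count as false.

\begin{lemma}\label{lem:values}
If $G(I)$ is strongly connected, these truth values do not depend on the
interpretation $F$. Moreover, $f(c)$ is true in $s$ iff $c\in F(s)$ and
$c\notin F(r)$ for some state $r$.
\end{lemma}

\begin{proof}
If $c$ is unaffected, then by \eqref{eq:update} it belongs to all the sets $F(s)$
or to none, and both sides of the equivalence are false. If $c$ is affected, take
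a path that starts with an edge affecting $c$ and ends in $s$. By
\eqref{eq:update}, $c\in F(s)$ iff the last edge on the path that affects $c$
adds it, which does not depend on $F$. Also, $c$ is absent somewhere: before an
edge that adds it, or after an edge that only deletes it.
\end{proof}

\subsection{Queries and Rounds}

A \emph{query} for $a$ is a conjunction of literals, possibly quantified, over
the observed predicates and the features found so far. Its free variables are
arguments of $a$ and one new variable. It is \emph{determined} if it has exactly
one solution for the new variable at the start of every $a$-edge in the sample.
\synthp performs $\dmax$ rounds, each with two phases.
\begin{itemize}
\item \textbf{\sift phase:} Add all consistent features over the current
arguments.
\item \textbf{\synth phase:} Go through the determined queries over the current
arguments in a fixed order. Add the solution of each as a new argument, unless
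some argument already has the same values.
\end{itemize}
The procedure \textsc{Expand} of GJG is a pruned search for these queries. The
pruning loses nothing, since part of a determined query is still satisfiable, and
has the same solution if it is determined.

The \synth phase may be repeated within a round, up to a \emph{bound that does
not depend on the sample}. This is the first of the two premises. Up to renaming
of variables, each phase has finitely many candidates, so a run makes finitely
many tests even on an infinite sample.

\subsection{The Learned Domain}

Let $u$ be the final argument list of $a$. The learned schema $a(x)$ has the
following parts.
\begin{itemize}
\item \textbf{Preconditions:} All literals over $u$, quantified or not, that hold
at the start of every $a$-edge. These include the queries that define the learned
arguments.
\item \textbf{Effects on features:} Those given by the patterns. A mutex delete
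pattern $a[t]$ deletes $f(t,w)$, where $w$ is a fresh implicit variable bound by
the precondition $f(t,w)$.
\item \textbf{Effects on observed predicates:} An atom over $u$ is added
(deleted) if it changes from false to true (true to false) on every $a$-edge.
\end{itemize}
Hidden static facts are not learned. Following \citet{sift}, we let an instance
supply them through one static precondition $\n{ok}_a(u)$ per schema.

\section{Properties}

Call a hidden predicate \emph{queried} if it occurs in a subquery $Q_i$ or in a
quantified literal of $\Dom$. The second premise is:
\begin{quote}
(H)\quad No ground atom of a queried predicate is true in all states of an
instance.
\end{quote}
This is a weak form of the assertion in GJG's sketch that every atom is added or
deleted on some path. It is vacuous for \strips domains and for fully observed
states. In the Blocksworld it holds because all blocks can be put on the table.

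A queried predicate of arity $k\ge1$ is \emph{mutex} if no state has two true
atoms of it that share their first $k-1$ arguments. The \emph{patterns} of a
hidden predicate $p$ are the $a[t]$ such that $a$ adds or deletes $p(t)$, with
the last entry of each delete pattern dropped if $p$ is mutex.

\begin{definition}[Dependency Graph]
The vertices are the hidden predicates and the implicit variables of all schemas.
A predicate points to the implicit variables in its patterns. A variable $z_i$
points to the hidden predicates and the other implicit variables in $Q_i$. If the
graph is acyclic, its \emph{rank} is the largest number of vertices on a path.
\end{definition}

This is a subgraph of the graph in GJG's Definition~7, so it is acyclic whenever
theirs is, and its paths are no longer. The exception for mutex predicates makes
the theorem cover the graphs drawn in their Figure~1 as well.

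\begin{theorem}[\synthp]\label{thm:main}
Let $\Dom$ be a well-formed, strongly connected \stripsp domain that satisfies
\textup{(H)} and whose dependency graph is acyclic with rank at most $\dmax$.
Then there is a finite set of extended traces from which \synthp learns a domain
equivalent to $\Dom$.
\end{theorem}

\begin{proof}
Run \synthp on the sample $G^*$ made of the state graphs of all instances.

\medskip\noindent\textbf{Step 1: The run recovers every vertex.}
An implicit variable is \emph{recovered} once some argument has the same values
on all edges, and we then identify the two. A hidden predicate $p$ is
\emph{recovered} once the feature $f_p$ with the patterns of $p$ has been added,
and
\begin{equation}\label{eq:copy}
f_p(c)\text{ is true in }s \iff
p(c)\text{ is true in $s$ but not in all states of the instance.}
\end{equation}
For a queried $p$, \eqref{eq:copy} and (H) say that $f_p$ coincides with $p$. We
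show by induction on $h$ that a vertex is recovered by round $h$ if the paths
from it have at most $h$ vertices. Its successors, if any, are recovered before
round $h$.

If the vertex is a predicate $p$, its patterns are therefore available. The true
extension $F(s)=\{c : p(c)\text{ holds in }s\}$ is an interpretation of $f_p$ by
well-formedness. In the mutex case this uses that the only true tuple beginning
with a shortened delete pattern is the one actually deleted. So $f_p$ is added,
and Lemma~\ref{lem:values} gives \eqref{eq:copy}.

If the vertex is a variable $z_i$, replace each hidden $p$ in $Q_i$ by $f_p$. The
result is an available query with the same solutions as $Q_i$. It is determined,
and so $z_i$ is recovered.

For a hidden $p$ that is not queried, $f_p$ is plain. Exchanging its add and
delete patterns gives a feature $f_{\neg p}$, interpreted by the complement of
$F$. Hence $f_{\neg p}$ is added too, and \eqref{eq:copy} also holds with
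$\neg p$ in place of $p$.

\medskip\noindent\textbf{Step 2: The output is equivalent to $\Dom$.}
Fix an instance $I$. Let $\hat s$ consist of the observed atoms and feature atoms
true in $s$, and the atoms $\n{ok}_a(u(e))$ for all actions $a$ and all $a$-edges
$e$ of $G(I)$.

Let $e=(s,a(o),s')$ be an edge. The grounding $u=u(e)$ satisfies the learned
precondition in $\hat s$ by construction, and consistency gives each extra
variable $w$ a unique value. The feature atoms are updated correctly by
\eqref{eq:update}. So are the observed atoms: each learned effect is a real
change, and each real change comes from an effect in $\Dom$, which is learned by
Step~1 and well-formedness. Thus this grounding leads from $\hat s$ to the image
of $s'$.

It remains to show that no other grounding is applicable. For a literal $\ell$ in
the precondition of $a$ in $\Dom$, with predicate $p$, put
\[
\hat\ell=\begin{cases}
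\ell & \text{if $p$ is observed,}\\
\ell\text{ with $f_p$ in place of $p$} & \text{if $p$ is queried,}\\
\neg f_{\neg p}(t) & \text{otherwise, if $\ell=p(t)$,}\\
\neg f_{p}(t) & \text{otherwise, if $\ell=\neg p(t)$.}
\end{cases}
\]
By Step~1, under any grounding,
\begin{equation}\label{eq:literal}
\text{$\ell$ implies $\hat\ell$, and the converse holds if $\ell$ is true in some
state of $G(I)$.}
\end{equation}
The first half holds in every instance, so $\hat\ell$ is a learned precondition.
Now let $u=c$, with $x=o$, satisfy the learned precondition in $\hat s$. As
$\n{ok}_a(c)$ holds, $c$ is the value of $u$ on some edge of $G(I)$, and every
$\ell$ is true under this grounding at the start of that edge. By
\eqref{eq:literal}, every $\ell$ is true in $s$. Hence $a(o)$ labels an edge $e$
out of $s$. Finally $c=u(e)$, because each learned argument in turn is the only
solution of its query on $e$.

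\medskip\noindent\textbf{Step 3: Finitely many graphs give the same run.}
The run, including the construction of the output, consults the sample through
finitely many tests. Each asks whether a property holds in \emph{every} graph:
that an action is absent, that a feature has an interpretation, or that on all
$a$-edges a query has exactly one solution, two values agree, a literal holds, or
an atom changes in a given direction. Feature values and argument values are
computed separately in each graph. So, given the earlier answers, whether a graph
has the property does not depend on the rest of the sample.

For each test that fails on $G^*$, choose one graph where it fails, and let $T$
be the finite set of chosen graphs. A test that passes on $G^*$ passes on $T$,
and a test that fails on $G^*$ fails on its chosen graph. By induction on the
sequence of tests, the runs on $T$ and $G^*$ are identical and return the same
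domain. Each graph in $T$ is given by one extended trace.
\end{proof}

With no observed predicates, this is the completeness theorem for \siftp (GJG,
Theorem~6), under the same two premises. Step~3 also shows that adding further
state graphs to $T$ leaves the output unchanged.

\medskip\noindent\textbf{Negative traces.}
GJG call a trace negative if one of its actions has a precondition that was
deleted earlier and not restored. Such a ground literal $\ell$ was true before
its deletion. By \eqref{eq:literal}, it agrees with the learned precondition
$\hat\ell$ throughout the instance, so the same actions delete and restore both.
The learned domain therefore rejects the trace for the same reason, without help
from $\n{ok}_a$.

\medskip\noindent\textbf{Counting rounds.}
We use $\dmax$ rounds, as the sketch of GJG does. Their pseudocode performs
$\dmax-1$, and their rank can be read as counting edges. That reading is covered
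for $\dmax\ge4$ if the \synth phase is repeated at least as often as any schema
has implicit variables. In Step~1, only edges from a predicate to a variable then
cost a new round. No two such edges are consecutive, so
$\lceil\dmax/2\rceil+1\le\dmax-1$ rounds suffice.

\section{Examples}\label{sec:examples}

The two domains below show that neither premise can be dropped. Both are
well-formed and strongly connected, and in both the dependency graph as defined
by GJG has no path with more than one edge. The failures occur for every finite
set of traces, whether or not they form complete state graphs.

\medskip\noindent\textbf{Lamps, where (H) fails:}
The unary predicate $\n{lit}$ is observed. Two hidden static predicates $m_1$ and
$m_2$ each mark one lamp. For $i=1,2$, the action $\n{on}_i()$ requires
$m_i(z)\land\neg\n{lit}(z)$ and adds $\n{lit}(z)$, while $\n{off}_i()$ requires
$m_i(z)\land\n{lit}(z)$ and deletes $\n{lit}(z)$. The marks are on the same lamp
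in one instance and on different lamps in another. Both instances also have four
unmarked lamps, two of them lit.

As long as there are no arguments, all features are nullary. A query can then
distinguish lamps only by $\n{lit}$, so it never has exactly one solution. Hence
no argument is ever learned, and no learned action changes $\n{lit}$.

The output is wrong even if only action sequences are compared. The sequences
\[
\n{on}_1\,\n{off}_1\,\n{on}_1\,,\qquad
\n{on}_1\,\n{off}_2\,\n{on}_1\,,\qquad
\n{off}_1\,\n{off}_2
\]
are traces of the domain, while $\n{on}_1\,\n{on}_1$ is negative. Suppose that
the learned domain accepts the first three. Each learned effect has its
complement as a precondition. If $\n{on}_1$ had an effect, the first two
sequences would force both $\n{off}_1$ and $\n{off}_2$ to undo it, and the third
would be rejected. So $\n{on}_1$ has no effect, and $\n{on}_1\,\n{on}_1$ is
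accepted.

\medskip\noindent\textbf{Rings, where the search must be bounded:}
An instance is a directed cycle of at least three cells with one token. The
predicates $\n{next}$ and $\n{at}$ are observed, so (H) holds. The action
$\n{step}()$ requires $\n{at}(z_1)\land\n{next}(z_1,z_2)$ and moves the token
from $z_1$ to $z_2$.

Suppose that the \synth phase is repeated until it finds nothing new, on finite
data that contain the action. The query $\n{at}(z)$ is determined, and so is
$\n{next}(v,z)$ for every argument $v$. The final set of arguments is therefore
finite, nonempty, and closed under taking the next cell. It contains arguments
$v_1,\dots,v_m$ such that
\[
\n{next}(v_1,v_2)\land\dots\land\n{next}(v_m,v_1)
\]
holds on all training edges. These atoms become preconditions, and on a ring with
more than $m$ cells the learned action is never applicable. So the output is not
equivalent in the sense of Definition~\ref{def:equiv}.

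The proof of Theorem~\ref{thm:main} uses the bound only to make the run on $G^*$
finite. It thus applies to unbounded repetition whenever that run terminates.
This is always so for a finite family of instances, since there are then finitely
many functions from edges to objects.

\section{Conclusions}

The completeness of \synthp follows from one run on all state graphs. The hidden
domain shows that its own predicates and queries pass their tests, everything
else that passes is correct in all instances, and one graph per failed test
reproduces the run. The two premises that this requires are already used in the
original sketch, and neither can be removed. As in the earlier results, the
training set is shown to exist but is not computed. We have not treated GJG's
separate theorem on local observability.

\end{document}
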